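\documentclass[12pt,runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\ab}{\trianglelefteq}
\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}
\mainmatter
\title{Continuous Selection of Models, Tverberg's Theorem and Second-Order Extended Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Continuous Selection of Models}
\institute{}
\maketitle

\begin{abstract}
We ask what takes the place of the least model when Horn clauses are replaced by other constraints. Let $f$ be a cyclic operation on a finite set $D$ with $d$ elements, and let $N=n(d-1)$. We construct a continuous map that sends each probability distribution on $D^n$ to a distribution on at most $3N+1$ tuples, all generated under $f$ by the support of the first. This yields a Tverberg theorem: among any $(r-1)(12N+4)+1$ tuples there are $r$ disjoint groups that generate a common tuple. For a constraint language without a cyclic polymorphism, the corresponding numbers are exponential in $n$. As an application, second-order extended logic with first-order guards over a finite constraint language captures co-NP on all finite structures if the language has a cyclic polymorphism, and the polynomial hierarchy otherwise.
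\end{abstract}

\section{Introduction}

Fagin's theorem \cite{fagin} identifies NP with existential second-order logic. Gr\"adel \cite{gra} showed that second-order formulas with a Horn matrix capture PTIME on ordered structures. Feng and Zhao \cite{fz} imposed the Horn condition on the existential variables only, and proved that the revised form SO-EHORN$^r$ of this extended logic captures co-NP on all finite structures. In these logics the alternation of second-order quantifiers collapses. Behind the collapse lies one property of Horn clauses: any nonempty set of assignments has an intersection, which satisfies every Horn formula that they all satisfy and is formed without knowing the formula.

Horn clauses are one tractable constraint language among many. By the theorem of Bulatov \cite{bul} and Zhuk \cite{zhuk}, satisfiability for a finite language over a finite domain is in PTIME if a cyclic operation preserves the language, and is NP-complete otherwise. Assignments can be combined by this operation, and the results satisfy every formula that the given assignments satisfy. In general, however, none of the results is distinguished as a least model is. Linear equations and 2-CNF formulas already show this.

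We prove that a substitute exists for every cyclic operation on a finite set $D$. Put $N=n(|D|-1)$. From a weighted set of tuples in $D^n$ one can select a weighted set of at most $3N+1$ tuples that it generates, and the selection depends \emph{continuously} on the weights (Theorem~\ref{thm:main}). Intersection theorems for continuous maps into $\mathbb R^{6N+1}$ therefore become theorems about constraints. In particular, any $(r-1)(12N+4)+1$ tuples contain $r$ disjoint groups that generate a common tuple (Theorem~\ref{thm:tv}). The nerves of invariant relations have no homology above degree $3N$, which gives a colourful Helly theorem. Apart from a trivial case, the least size of a selection is $\Theta(n)$ and the Tverberg number is $\Theta(rn)$ for languages with a cyclic polymorphism. Both are exponential in $n$ for all other languages (Theorem~\ref{thm:tri}).

Tverberg's theorem \cite{tve} concerns convex hulls in $\mathbb R^n$. Its counterpart for Horn clauses is Lindstr\"om's theorem on equal unions \cite{lin}. For abstract convexity spaces, Tverberg numbers have been bounded in terms of the Radon number, which is the case $r=2$, or in terms of stronger invariants \cite{pal,chjl}. Here the Radon number itself has to be bounded, and in abstract convexity a bound on the Helly number does not suffice for that. The closest result we know for arbitrary cyclic operations is the correlation decay theorem of Brown-Cohen and Raghavendra \cite{bcr}, which treats distributions without perfect correlations. On the logical side, Chen \cite{chen} proved co-NP bounds for existentially restricted formulas of bounded alternation whose language is preserved by a set function, a near-unanimity operation or a Mal'tsev operation.

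The proof uses several earlier ideas. Section~3 is a self-contained adaptation of Zhuk's theory of strong subalgebras \cite{zhuk24}, and its lemmas are variants of his. Forks come from Bulatov and Dalmau \cite{bd}. Patterns and their weights come from Barto and Kozik \cite{robust} and Kozik \cite{koz}. Our contribution is to combine these into a map from distributions to $\mathbb R^{3N}$ such that one tuple serves a whole connected component of a fibre.

Section~2 fixes notation and states the algebraic results that we quote. Section~3 studies descents, and Section~4 proves the selection theorem. Section~5 derives the Tverberg theorem and the lower bounds. Section~6 determines the expressive power of second-order extended logic, and Section~7 concludes.

\section{Preliminaries}

Throughout, $D$ is a finite set with $d\geq2$ elements, $n\geq1$ and $N=n(d-1)$. An operation $f$ on $D$ is \emph{cyclic} if its arity $p$ is at least $2$ and $f(x_1,\dots,x_p)=f(x_2,\dots,x_p,x_1)$. It is \emph{idempotent} if $f(x,\dots,x)=x$. Operations act on tuples coordinatewise. Given a set of operations, a relation is \emph{invariant} if it is closed under them, and $\gen X$ is the least invariant relation containing $X$. We say that $X$ \emph{generates} the tuples of $\gen X$.

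A \emph{constraint language} $\Gamma$ is a finite set of relations on $D$. Its \emph{polymorphisms} are the operations that preserve all its relations. Invariance and generation for $\Gamma$ refer to these operations. A \emph{pp-formula} is built from $\Gamma$ and equality by $\wedge$ and $\exists$. A nonempty relation is invariant if and only if a pp-formula defines it \cite{gei}.

Let $\Delta$ be the simplex of probability distributions on $D^n$, let $\delta_a$ be the point mass at $a$, and let $u_X$ be the uniform distribution on $X$. Every $\mu\in\Delta$ has a unique expression
\begin{equation}\label{eq:bary}
\mu=\sum_{i=1}^k\alpha_i\,u_{X_i},\qquad \alpha_i>0,\qquad \emptyset\neq X_1\subsetneq\dots\subsetneq X_k=\supp\mu .
\end{equation}
This is the barycentric subdivision of $\Delta$. For any vectors $v_X$, the map $\mu\mapsto\sum_i\alpha_iv_{X_i}$ is continuous.

\begin{definition}
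A \emph{selection} for a set of operations is a continuous map $\rho:\Delta\to\Delta$ such that $\supp\rho(\mu)\subseteq\gen{\supp\mu}$ for all $\mu$. Its \emph{width} is the maximum of $|\supp\rho(\mu)|$.
\end{definition}

\begin{example}
Horn relations on $\{0,1\}$ are invariant under $\wedge$. In the notation of \eqref{eq:bary}, put $\rho(\mu)=\sum_i\alpha_i\delta_{\bigwedge X_i}$. The tuples $\bigwedge X_i$ form a chain, so $\rho$ is a selection of width at most $n+1$.
\end{example}

A finite idempotent algebra is \emph{Taylor} if it has a cyclic term operation. A \emph{reduct} has the same universe and some of the term operations. A Taylor algebra is \emph{minimal} if no reduct with fewer term operations is Taylor. Subalgebras are nonempty. A subalgebra $B$ is \emph{3-absorbing} if some ternary term operation has its value in $B$ whenever two of its arguments are in $B$. A relation is \emph{subdirect} if it projects onto every factor. A subdirect binary relation is \emph{linked} if it is connected as a bipartite graph.

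\begin{theorem}[\cite{cyc,min}]\label{thm:cited}
\begin{enumerate}
\item A Taylor algebra $A$ has a cyclic term operation of every prime arity greater than $|A|$.
\item If $A$ is Taylor and a proper subalgebra of $A^2$ is subdirect and linked, then $A$ has a proper 3-absorbing subalgebra.
\item Every Taylor algebra has a minimal Taylor reduct. Subalgebras, finite powers and quotients of a minimal Taylor algebra are minimal Taylor.
\item If $B$ is a 3-absorbing subalgebra of a minimal Taylor algebra $A$, then $(B\times A)\cup(A\times B)$ is a subalgebra of $A^2$.
\end{enumerate}
\end{theorem}

Item 1 is from \cite{cyc}, and the others are in Sections 4.1 and 5 of \cite{min}.

From here until Theorem~\ref{thm:main} we fix a minimal Taylor algebra on $D$. An \emph{algebra} is a quotient of a subalgebra of one of its finite powers. By idempotence, congruence classes are subalgebras. Take a cyclic term $c$ of odd arity $2k+1\geq3$ and put
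\[
t(x,y,z)=c(\underbrace{x,\dots,x}_{k},\underbrace{y,\dots,y}_{k},z).
\]
A subalgebra $B$ \emph{absorbs} $A$, written $B\ab A$, if $t(x,y,z)\in B$ whenever $x,y,z\in A$ and two of them are in $B$. An algebra is \emph{absorption-free} if no proper subalgebra absorbs it.

We use the following immediate facts without comment. Absorption is preserved by images and preimages under surjective homomorphisms, and by nonempty intersections. If $B\ab A$ and a subalgebra $U$ meets $B$, then $B\cap U\ab U$. Quotients of absorption-free algebras are absorption-free.

\begin{lemma}\label{lem:abs}
\begin{enumerate}
\item[(a)] Absorbing subalgebras of $A$ that meet pairwise have a common element.
\item[(b)] If $M$ and $K$ are absorption-free, so is $M\times K$.
\item[(c)] If $M$ and $K$ are absorption-free, every linked subdirect subalgebra $R$ of $M\times K$ equals $M\times K$.
\end{enumerate}
\end{lemma}
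\begin{proof}
(a) Use induction on the number of subalgebras. If there are at least three, choose $a_i$ in all but the $i$-th, for $i=1,2,3$. Then $t(a_1,a_2,a_3)$ lies in all of them.

(b) An absorbing subalgebra projects onto $M$, and its fibre over each element of $M$ absorbs $K$.

(c) First, every 3-absorbing subalgebra $B$ of an algebra absorbs it. Suppose that two of $x,y,z$ are in $B$, and let $\bar a$ be the argument list of $c$ in $t(x,y,z)$. At each position, either $\bar a$ or its rotation by $k$ places has an entry in $B$. Both lists have the same value under $c$, so this value is in $B$ by Theorem~\ref{thm:cited}(4).

Now $\{((a,b),(a',b')):(a,b')\in R\}$ is a linked subdirect subalgebra of $(M\times K)^2$. By (b) and Theorem~\ref{thm:cited}(2) it is not proper. \qed
\end{proof}

\section{Descents in Taylor Algebras}

A \emph{tolerance} of $A$ is a reflexive symmetric subalgebra of $A^2$. The transitive closure of a nonempty union of tolerances is a congruence. A \emph{pair} $(B,\theta)$ in $A$ consists of a subalgebra $B$ and a congruence $\theta$ of $A$ with $B^2\subseteq\theta$. We write $B/\sigma$ for the image of $B$ in $A/\sigma$.

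\begin{definition}
A congruence $\sigma\subseteq\theta$ of $A$ \emph{divides} $(B,\theta)$ if
\begin{enumerate}
\item[1)] $B/\sigma$ is absorption-free, and
\item[2)] for every tolerance $\tau\subseteq\theta$ of $A$ with $\tau\not\subseteq\sigma$, the relation $\tau\cap B^2$ maps onto $(B/\sigma)^2$.
\end{enumerate}
An \emph{absorption step} leads from $(B,\theta)$ to $(C,\theta)$, where $C\ab B$. A \emph{division step} leads from $(B,\theta)$ to $(C,\sigma)$, where $\sigma$ divides $(B,\theta)$ and $C$ is a class of $\sigma\cap B^2$. A \emph{descent} is a finite sequence of steps starting at $(A,A^2)$. A pair reached by a descent is called \emph{deep}, and so is its subalgebra.
\end{definition}

Steps may be trivial. For instance, $\theta$ divides $(B,\theta)$. A surjective homomorphism maps tolerances to tolerances, so the preimage of a descent under it is a descent.

\begin{lemma}\label{lem:double}
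Let $g:U\to M$ be a homomorphism, $M$ absorption-free, and $\tau$ a tolerance of $U$ with $g(\tau)=M^2$. Suppose that $V\ab U$, or that $V$ is a class of a congruence $\eta\supseteq\tau$ with $U/\eta$ absorption-free. Then $g(\tau\cap V^2)=M^2$.
\end{lemma}
\begin{proof}
In the first case $\tau\cap V^2\ab\tau$, and $M^2$ is absorption-free.

In the second case put $K=U/\eta$. The image of $U$ in $K\times M$ is subdirect, and any two elements of $M$ have a common neighbour in it. By Lemma~\ref{lem:abs}(c) it is $K\times M$. Now map $\tau$ to $K\times M^2$ by $(u,u')\mapsto(u/\eta,g(u),g(u'))$. The image is subdirect and contains $K\times\{(m,m)\}$ for each $m$. So it is linked, and equals $K\times M^2$. Its fibre over $V$ gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:meet}
Let $(B,\theta)$ and $(C,\psi)$ be deep in $A$, let $B\cap C\neq\emptyset$, and let $\sigma$ divide $(B,\theta)$.
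\begin{enumerate}
\item[(a)] If $\tau\subseteq\theta\cap\psi$ is a tolerance and $\tau\not\subseteq\sigma$, then $\tau\cap(B\cap C)^2$ maps onto $(B/\sigma)^2$.
\item[(b)] $(B\cap C)/\sigma$ equals $B/\sigma$ if $\theta\cap\psi\not\subseteq\sigma$, and is a single point otherwise.
\end{enumerate}
Consequently $\sigma\cap\psi$ divides $(B\cap C,\theta\cap\psi)$. This pair is reached from $(C,\psi)$ by a sequence of steps, and so it is deep.
\end{lemma}
\begin{proof}
Part (b) follows from (a) with $\tau=\theta\cap\psi$. We prove (a) by induction on the sum of the lengths of the two descents.

Let $(C_j,\psi_j)$ be the descent to $(C,\psi)$, and put $U_j=B\cap C_j$. By definition $\tau\cap U_0^2$ maps onto $(B/\sigma)^2$. If step $j$ is an absorption, then $U_{j+1}\ab U_j$. If it is a division, then $U_j/\psi_{j+1}$ is absorption-free, by the induction hypothesis (b) for $(C_j,\psi_j)$ and $(B,\theta)$. Also $\tau\subseteq\psi_{j+1}$. In both cases Lemma~\ref{lem:double} carries the claim from $U_j$ to $U_{j+1}$.

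For the last assertion, intersect each term of the descent to $(B,\theta)$ with $(C,\psi)$. \qed
\end{proof}

\begin{lemma}\label{lem:path}
Let $(B,\theta)$ be deep, and let $G$ be a union of tolerances contained in $\theta$. If two elements of $B$ are joined by a path in the graph $G$, they are joined by such a path inside $B$.
\end{lemma}
\begin{proof}
Follow the descent, keeping a path $b=c_0,\dots,c_l=b'$ inside the current subalgebra. After a division step the path is still inside, because its edges lie in the new congruence. After an absorption step, replace it by the concatenation of the three paths $t(c_i,b,b)$, $t(b',c_i,b)$ and $t(b',b',c_i)$. \qed
\end{proof}

\begin{lemma}\label{lem:div}
Let $(B,\theta)$ be deep in $A$, with $B$ absorption-free.
\begin{enumerate}
\item[(a)] If $|B|>1$, some $\sigma$ with $|B/\sigma|>1$ divides $(B,\theta)$.
\item[(b)] Let $h:A'\to A$ be a surjective homomorphism, and let $(U,\Theta)$ be deep in $A'$ with $h(U)=B$ and $h(\Theta)\subseteq\theta$. If a division step leads from $(U,\Theta)$ to $(V,\sigma)$, then a division step leads from $(B,\theta)$ to $(h(V),\sigma')$ for some $\sigma'$.
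\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a maximal congruence $\sigma\subseteq\theta$ with $B^2\not\subseteq\sigma$. Let $\tau\subseteq\theta$ be a tolerance not contained in $\sigma$. The transitive closure of $\tau\cup\sigma$ contains $B^2$. By Lemma~\ref{lem:path}, the image of $\tau\cap B^2$ is a connected reflexive graph on $B/\sigma$. It is therefore linked, and Lemma~\ref{lem:abs}(c) applies.

(b) Put $M=U/\sigma$. If $|M|=1$ or $\Theta\cap\ker h\not\subseteq\sigma$, the image of $U$ in $B\times M$ is linked, hence full. Then $h(V)=B$ and we take $\sigma'=\theta$.

Otherwise there is a homomorphism $g:B\to M$ with $gh(u)=u/\sigma$ for $u\in U$, and $h(V)$ is a class of $\ker g$. Call a tolerance $\tau\subseteq\theta$ \emph{small} if $\tau\cap B^2\subseteq\ker g$. If $\tau$ is not small, the tolerance $\Theta\cap h^{-1}(\tau)$ is not contained in $\sigma$, and therefore
\begin{equation}\label{eq:small}
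g(\tau\cap B^2)=M^2 .
\end{equation}
Let $\sigma'$ be the transitive closure of the union of all small tolerances. It is small by Lemma~\ref{lem:path}. In view of \eqref{eq:small}, it remains to show that $\ker g\subseteq\sigma'$.

The tolerance $h(\sigma)\subseteq\theta$ contains $\ker g$. Suppose that it is not small. By \eqref{eq:small}, $gh$ maps $\sigma\cap(h^{-1}B)^2$ onto $M^2$. Lemma~\ref{lem:meet} gives a sequence of steps from $(h^{-1}B,h^{-1}\theta)$ to $(U,\Theta)$, and all its congruences contain $\sigma$. Applying Lemma~\ref{lem:double} at each step, we get $gh(\sigma\cap U^2)=M^2$. This contradicts $|M|>1$. \qed
\end{proof}

\begin{lemma}\label{lem:trans}
Let $\sigma$ divide the deep pair $(B,\theta)$, with $|B/\sigma|>1$. If a tolerance $\tau$ of $A$ satisfies $\tau\cap\theta\subseteq\sigma$, so does its transitive closure.
\end{lemma}
\begin{proof}
It suffices to treat $\tau\circ\tau$ and iterate. Regard $\tau$ as an algebra, with projections $p_1,p_2$ onto $A$. The two preimages of $(B,\theta)$ are deep, and they meet in $\tau\cap B^2$. The congruence $p_1^{-1}(\theta)\cap\ker p_2$ lies in both preimages of $\theta$.

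Suppose that $(\tau\circ\tau)\cap\theta\not\subseteq\sigma$. Then this congruence does not lie in $p_1^{-1}(\sigma)$. By Lemma~\ref{lem:meet}(a) there are $(b,e),(b',e)\in\tau\cap B^2$ with $(b,b')\notin\sigma$. This is impossible, since $\tau\cap B^2\subseteq\sigma$. \qed
\end{proof}

\begin{lemma}\label{lem:triple}
Let $Z\subseteq G$ be deep subalgebras of $A$, and let $X,Y\ab G$. If $X,Y,Z$ meet pairwise, they have a common element.
\end{lemma}
\begin{proof}
Let $Z_j$ be the subalgebras in a descent to $Z$, and put $G_j=G\cap Z_j$. We show by induction that $X\cap Y\cap G_j\neq\emptyset$. This holds for $j=0$.

At an absorption step, $X\cap G_j$, $Y\cap G_j$ and $G_{j+1}$ absorb $G_j$ and meet pairwise, so Lemma~\ref{lem:abs}(a) applies. At a division step by $\sigma$, the algebra $G_j/\sigma$ is absorption-free by Lemma~\ref{lem:meet}(b). Hence the absorbing subalgebra $X\cap Y\cap G_j$ meets every $\sigma$-class of $G_j$, and in particular $G_{j+1}$. \qed
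\end{proof}

\section{Continuous Selection of Models}

Let $S$ be a subalgebra of $D^n$, and write $D_x=\pr_xS$ for $x=1,\dots,n$. A \emph{box} $E$ consists of a deep pair $(E_x,\theta_x)$ in each $D_x$. We also write $E$ for $\prod_xE_x$, and $\Theta_E$ for the restriction of $\prod_x\theta_x$ to $S$. The box \emph{fits} $S$ if $\pr_x(S\cap E)=E_x$ for all $x$. For $C\subseteq E_x$ put
\[
S[E,x,C]=\{s\in S\cap E: s_x\in C\}.
\]

Suppose that $S\cap E\neq\emptyset$. By Lemma~\ref{lem:meet}, $(S\cap E,\Theta_E)$ is deep in $S$. If $\sigma$ divides $(E_x,\theta_x)$, then $\Theta_E\cap\pr_x^{-1}(\sigma)$ divides this pair, and
\begin{equation}\label{eq:alt}
\begin{array}{l}
S\cap E\text{ maps onto }E_x/\sigma\text{ if }\Theta_E\not\subseteq\pr_x^{-1}(\sigma),\\
\text{and to a single point of }E_x/\sigma\text{ otherwise.}
\end{array}
\end{equation}

\begin{lemma}\label{lem:prop}
Let $E$ fit $S$, and let a step lead from $E_x$ to $C$. If it is a division step, assume that all $E_y$ are absorption-free. Then for each $y$ a step of the same kind leads from $E_y$ to $\pr_yS[E,x,C]$, and the resulting box fits $S$. Moreover, every box that fits $S$ can be reduced by steps to a single tuple of $S$.
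\end{lemma}
\begin{proof}
For an absorption step the first claim is immediate. For a division step apply Lemma~\ref{lem:div}(b) with $h=\pr_y$. The new box meets $S$ in $S[E,x,C]$, so it fits. By Lemma~\ref{lem:div}(a), one of the two kinds of step makes the box smaller unless it is a single tuple. \qed
\end{proof}

The \emph{forks} of $S$ at $x$ are the pairs $(s_x,s'_x)$, where $s,s'\in S$ agree on all coordinates before $x$. They form a tolerance of $D_x$. Let $\lambda_x(S)$ be its transitive closure. Although forks refer to one order of the coordinates, they control division steps made in any order.

\begin{lemma}\label{lem:fork}
Let $S'\subseteq S$ have the same projections $D_y$ and the same congruences $\lambda_y$. Let $E$ fit $S'$, let all $E_y$ be absorption-free, and let a division step lead from $E_x$ to $C$. Then $S'[E,x,C]$ and $S[E,x,C]$ have the same projection to each coordinate.
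\end{lemma}
\begin{proof}
By Lemma~\ref{lem:prop} there are $a\in S'$ and, for each $y$, a descent in $D_y$ which passes through $(E_y,\theta_y)$, continues by a division step to $\pr_yS'[E,x,C]$, and ends at $\{a_y\}$. A \emph{schedule} is an interleaving of these $n$ descents. Every box on a schedule contains $a$.

Let $R$ be $S$ or $S'$. A step taken at a box $F$ is \emph{active for $R$} if it is a division step and makes $R\cap F$ smaller. By \eqref{eq:alt}, a division by $\sigma$ at coordinate $y$ is active exactly when $|F_y/\sigma|>1$ and $R\cap F$ maps onto $F_y/\sigma$. A step that is active for $S'$ is active for $S$.

We claim that the number of steps active for $R$ is the same on all schedules. It suffices to exchange two consecutive steps at different coordinates, starting from a box $F$.
\begin{itemize}
\item An absorption step is never active. It replaces $R\cap F$ by an absorbing subalgebra. If the other step is a division, the image of $R\cap F$ in its quotient is absorption-free by \eqref{eq:alt}, and so this image does not change.
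\item Suppose that both steps are divisions and one is inactive at $F$. In either order this step leaves the intersection with $R$ unchanged, so the two counts agree.
\item Suppose that both are active at $F$. The image of $R\cap F$ in the product of the two quotients is subdirect. If the second step is active in one order, a fibre of this image is full. The image is then linked, hence full, and the second step is active in the other order too.
\end{itemize}
This proves the claim.

Now take the schedule that completes coordinate $1$, then coordinate $2$, and so on. Suppose that a division of $(F_y,\theta)$ by $\sigma$ is active for $S$. The earlier coordinates are already fixed, so $S$ has a fork at $y$ in $\theta\setminus\sigma$. Thus $\lambda_y(S')\cap\theta\not\subseteq\sigma$. By Lemma~\ref{lem:trans}, $S'$ also has a fork at $y$ in $\theta\setminus\sigma$. Its two tuples are $\Theta_F$-related, because the congruences after $y$ are still total. By \eqref{eq:alt} the step is active for $S'$.

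So $S$ and $S'$ have equally many active steps. It follows that on every schedule the same steps are active for both. For $y\neq x$, take a schedule that reaches $E$, makes the step at $x$, and then makes the step at $y$. The last of these is inactive for $S'$, and hence for $S$. Thus $\pr_yS[E,x,C]\subseteq\pr_yS'[E,x,C]$. The reverse inclusion and the case $y=x$ are clear. \qed
\end{proof}

For $s\in D^n$, let $\chi(s)$ be the real vector whose entry at $(x,b)$ is $1$ if $s_x=b$ and $0$ otherwise. These vectors span an affine space of dimension $N$.

\begin{definition}
A vector is \emph{inner} for $S$ if it is the mean of $\chi$ under a distribution whose support is exactly $S$. The \emph{rank} of $S$ is
\[
\rk(S)=\dim\mathrm{aff}\,\chi(S)+\sum_{x=1}^n\bigl(|D_x|-|D_x/\lambda_x(S)|\bigr).
\]
\end{definition}

We have $0\leq\rk(S)\leq2N$. The summand for $x$ is the number of edges in a spanning forest of the graph of forks, so every term is monotone in $S$. Hence, if $S'\subseteq S$ have equal rank, they have the same affine hull. They then have the same projections $D_x$, and the same congruences $\lambda_x$.

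\begin{proposition}\label{pro:common}
Let $\mathcal S$ be a nonempty family of subalgebras of $D^n$ that have equal rank and a common inner vector $z$. Suppose that the graph on $\mathcal S$ which joins members comparable under inclusion is connected. Then $\bigcap\mathcal S\neq\emptyset$.
\end{proposition}
\begin{proof}
By connectivity, all members have the same affine hull, the same $D_x$ and the same $\lambda_x$.

A \emph{pattern} from $x_0$ to $x_l$ is a sequence $\pi=(x_0,S_1,x_1,\dots,S_l,x_l)$ of coordinates and members of $\mathcal S$, with $l\geq1$. A \emph{walk} along $\pi$ is a sequence of tuples $s^i\in S_i$ such that $s^i$ and $s^{i+1}$ agree at $x_i$. It starts at $s^1_{x_0}$ and ends at $s^l_{x_l}$. The walks along $\pi$ form an algebra, and each coordinate $s^i_y$ maps this algebra onto $D_y$. Let $B+\pi$ be the set of ends of walks that start in $B$.

\medskip\noindent\emph{Claim.} If $\pi,\pi'$ are patterns from $x$ to $x$ and $b\in D_x$, then $b\in\{b\}+(\pi\pi')^j\pi$ for some $j\geq0$.

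\medskip
Give $B\subseteq D_y$ the weight $\sum_{e\in B}z_{y,e}$. Let $B'=B+(y,S,y')$. On $S$, the event $s_y\in B$ implies $s_{y'}\in B'$. As $z$ is inner for $S$, the weight of $B'$ is at least that of $B$, with equality only if the two events coincide on $S$. Their coincidence is a linear equation in $\chi(s)$, so it then holds on every member of $\mathcal S$.

Put $B_j=\{b\}+(\pi\pi')^j$, and choose $j$ such that $B_j$ and $B_{j+1}$ have equal weight. All the sets met on the way from $B_j$ to $B_{j+1}$ then define the same event on each member of $\mathcal S$. Hence $B_j+\pi=B_j=B_{j+1}$, and a walk along $\pi\pi'$ that ends in $B_j$ also starts in $B_j$. Some walk along $(\pi\pi')^j$ leads from $b$ into $B_j$. So $b\in B_j=B_j+\pi$, which proves the claim.

\medskip
The full box fits all members of $\mathcal S$. Choose a box $E$ that fits all of them, with $\sum_x|E_x|$ minimal. It suffices to show that $E$ is a single tuple. Suppose that it is not.

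\medskip\noindent\emph{Case 1: all $E_y$ are absorption-free.}
By Lemma~\ref{lem:div}(a), a division step leads from some $E_x$ to a proper subset $C$. By Lemma~\ref{lem:fork} and connectivity, the projections of $S[E,x,C]$ are the same for all $S\in\mathcal S$. By Lemma~\ref{lem:prop} they form a box that fits all members. This contradicts minimality.

\medskip\noindent\emph{Case 2: some $E_y$ has a proper absorbing subalgebra.}
Define $B\oplus\pi$ like $B+\pi$, using only walks whose tuples all lie in $E$. Since $E$ fits all members, $B\ab E_x$ implies $B\oplus\pi\ab E_y$ for a pattern $\pi$ from $x$ to $y$. Consider the pairs $(x,B)$ with $B$ a proper absorbing subalgebra of $E_x$, preordered by reachability under $\oplus$. Choose $(x,B)$ in a terminal class. Thus, whenever $B\oplus\pi$ is proper, there is $\pi'$ leading back to $x$ with $B\oplus\pi\pi'=B$.

We show that $B\oplus\pi$ meets $B$ for every $\pi$ from $x$ to $x$. We may assume that $B\oplus\pi$ is proper. Take $\pi'$ as above and $b\in B$. Let $\omega=(\pi\pi')^j\pi$ be given by the claim, so that $B\oplus\omega=B\oplus\pi$. In the algebra of all walks along $\omega$, let $G$ consist of the walks that start and end in $E_x$, and let $Z\subseteq G$ consist of those whose tuples lie in $E$. Both are deep by Lemma~\ref{lem:meet}. Let $X$ and $Y$ consist of the walks in $G$ that start in $B$ and that end in $B$, respectively. Both absorb $G$. They meet each other by the claim, and they meet $Z$ because $E$ fits. Lemma~\ref{lem:triple} gives a walk in $E$ from $B$ to $B$, as required.

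Call a system $(F_y)_y$ with $F_y\ab E_y$ \emph{coherent} if $F_u\oplus\pi$ meets $F_v$ for all $u,v$ and all patterns $\pi$ from $u$ to $v$. By the last paragraph, $F_x=B$ and $F_y=E_y$ for $y\neq x$ is a coherent system. Take a minimal coherent system $F$ inside it.

Let $S\in\mathcal S$, and let $\pi$ lead from $u$ to $v$. Consider the algebra of walks in $E$ along $(u,S,u)\,\pi\,(v,S,v)$, and call the first and last tuples of a walk $s$ and $s'$. Each of the $2n$ conditions $s_y\in F_y$ and $s'_y\in F_y$ defines an absorbing subalgebra. Any two of them can be met together, by coherence for the patterns $(y,S,y')$ and $(y,S,u)\,\pi\,(v,S,y')$. By Lemma~\ref{lem:abs}(a) all can be met together.

Therefore $S\cap F\neq\emptyset$, and the system $(\pr_y(S\cap F))_y$ is coherent. By minimality it equals $F$. So $F$ is a box that fits every member and is smaller than $E$, a contradiction. \qed
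\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every cyclic operation $f$ on $D$ and every $n$, there is a selection on $D^n$ of width at most $3N+1$.
\end{theorem}
\begin{proof}
Let $\iota(x)=f(x,\dots,x)$, and choose $k\geq1$ such that $e=\iota^k$ satisfies $e\circ e=e$. The operation $\iota^{2k-1}\circ f$ restricts to an idempotent cyclic operation on $e(D)$. A selection for this operation, applied to the image of $\mu$ under $e$, is a selection for $f$. The case $|e(D)|=1$ is trivial. Passing to a reduct only makes generated relations smaller. So we may assume that $D$ is a minimal Taylor algebra.

For nonempty $X\subseteq D^n$, let $z_X$ be the mean of $\chi$ under the uniform distribution on $\gen X$. Let $\varepsilon_0,\dots,\varepsilon_{2N}$ be the vertices of a simplex. In the notation of \eqref{eq:bary}, define
\[
\Psi(\mu)=\Bigl(\sum_i\alpha_iz_{X_i},\ \sum_i\alpha_i\varepsilon_{\rk\gen{X_i}}\Bigr).
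\]
This is a continuous map into an affine space of dimension $3N$, which we identify with $\mathbb R^{3N}$. Put $S(\mu)=\gen{\supp\mu}$. We need three observations.
\begin{itemize}
\item The first component of $\Psi(\mu)$ is inner for $S(\mu)$.
\item The rank of $S(\mu)$ is the largest $j$ such that $\varepsilon_j$ has positive weight in the second component.
\item $S(\mu')\supseteq S(\mu)$ for all $\mu'$ near $\mu$. In particular, $U_a=\{\mu:a\in S(\mu)\}$ is open.
\end{itemize}

Fix $y\in\Psi(\Delta)$. Split the finite family $\{S(\mu):\Psi(\mu)=y\}$ into the connected components $\mathcal S_{y,i}$ of its comparability graph. By the first two observations and Proposition~\ref{pro:common}, there are tuples $a_{y,i}\in\bigcap\mathcal S_{y,i}$. The sets
\[
K_{y,i}=\{\mu:\Psi(\mu)=y,\ S(\mu)\in\mathcal S_{y,i}\}
\]
partition the fibre over $y$. By the third observation they are open in the fibre, and hence also compact. So we can choose open sets $O_{y,i}$, disjoint for different $i$, with $K_{y,i}\subseteq O_{y,i}\subseteq U_{a_{y,i}}$. The complement $V_y$ of the compact set $\Psi(\Delta\setminus\bigcup_iO_{y,i})$ is an open neighbourhood of $y$, and $\Psi^{-1}(V_y)\subseteq\bigcup_iO_{y,i}$.

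The sets $V_y$ cover the compact set $\Psi(\Delta)$. Triangulate $\mathbb R^{3N}$ so finely that the open star of a vertex $v$, if it meets $\Psi(\Delta)$, lies in some $V_{y(v)}$. Let $\beta_v$ be the barycentric coordinate of $v$. If $\beta_v(\Psi(\mu))>0$, then $\mu\in O_{y(v),i}$ for exactly one $i$, and we put $a_v(\mu)=a_{y(v),i}$. This tuple lies in $S(\mu)$, and it is locally constant where it is defined. Hence
\[
\rho(\mu)=\sum_{v:\ \beta_v(\Psi(\mu))>0}\beta_v(\Psi(\mu))\,\delta_{a_v(\mu)}
\]
is a selection. At most $3N+1$ barycentric coordinates are positive at any point. \qed
\end{proof}

\section{Tverberg Numbers of Constraint Languages}

\begin{definition}
Let $r\geq2$. The \emph{Tverberg number} $T(n,r)$ of a set of operations is the least $m$ with the following property. For all $a^1,\dots,a^m\in D^n$ there are disjoint nonempty sets $I_1,\dots,I_r\subseteq\{1,\dots,m\}$ such that
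\begin{equation}\label{eq:tv}
\gen{a^i:i\in I_1}\cap\dots\cap\gen{a^i:i\in I_r}\neq\emptyset .
\end{equation}
\end{definition}

\begin{proposition}\label{pro:transfer}
Let $f$ be cyclic and $a^1,\dots,a^m\in D^n$. There is a continuous map $g$ from the simplex with vertices $1,\dots,m$ to $\mathbb R^{6N+1}$ such that \eqref{eq:tv} holds whenever the images of faces $I_1,\dots,I_r$ have a common point.
\end{proposition}
\begin{proof}
Place the tuples of $D^n$ in $\mathbb R^{6N+1}$ so that every set of at most $6N+2$ of them is affinely independent. The affine extension $L$ to $\Delta$ is injective on distributions with at most $3N+1$ atoms. Take $\rho$ from Theorem~\ref{thm:main}, and put $g(\alpha)=L(\rho(\sum_i\alpha_i\delta_{a^i}))$. Points of the faces $I_j$ with the same image give the same value of $\rho$. Any tuple in the support of that value lies in all the relations in \eqref{eq:tv}. \qed
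\end{proof}

Let $p$ be prime, and let a simplex with $(p-1)(k+1)+1$ vertices be mapped continuously to $\mathbb R^k$. The topological Tverberg theorem \cite{bss} says that there are $p$ disjoint faces whose images have a common point. If the vertices are coloured and each colour is used at most $p-1$ times, the faces can be chosen so that none of them repeats a colour \cite{bmz}.

\begin{theorem}\label{thm:tv}
For every cyclic operation on $D$ and all $r\geq2$,
\[
T(n,r)\leq(r-1)(12N+4)+1 .
\]
If $r$ is prime, $(r-1)(6N+2)+1$ tuples suffice. If in addition the indices are coloured, with each colour used at most $r-1$ times, the sets $I_j$ can be chosen so that none of them repeats a colour.
\end{theorem}
\begin{proof}
For prime $r$, apply the quoted theorems to the map of Proposition~\ref{pro:transfer}. For other $r$, use a prime $p$ with $r\leq p\leq2(r-1)$, which exists by Bertrand's postulate. \qed
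\end{proof}

The selection also controls how invariant relations intersect. The \emph{nerve} of a finite family of sets is the simplicial complex of its subfamilies that have a common element.

\begin{corollary}
Let $f$ be cyclic. The nerve of any finite family of $f$-invariant subsets of $D^n$ has zero homology in all degrees above $3N$. If $3N+2$ nonempty families of such subsets are given, and every choice of one member from each has a common tuple, then one of the families has a common tuple.
\end{corollary}
\begin{proof}
Let $X\subseteq\Delta$ be the union of the faces spanned by the members of the family. By the nerve theorem, $X$ is homotopy equivalent to the nerve. The selection $\rho$ maps each of these faces into itself, so it is linearly homotopic to the identity within $X$. Its image lies in the $3N$-skeleton of $X$. This proves the first assertion.

Kalai and Meshulam \cite{km} showed the following. Suppose that all induced subcomplexes of a complex have zero reduced rational homology in degrees at least $k$, and that its vertices are split into $k+1$ nonempty classes all of whose transversals are faces. Then one class is a face. Taking $k=3N+1$ gives the second assertion. \qed
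\end{proof}

We turn to lower bounds. Call invariant relations $R_1,\dots,R_m\subseteq D^n$, with $m\geq2$, \emph{critical} if they have no common tuple but any $m-1$ of them have one.

\begin{lemma}\label{lem:crit}
If there are $m$ critical relations, then every selection has width at least $m$, and $T(n,r)>(r-1)m$.
\end{lemma}
\begin{proof}
Choose $a^i\in\bigcap_{j\neq i}R_j$. Label each tuple of $D^n$ by an index $i$ such that the tuple is not in $R_i$. For a selection $\rho$, let $g(\alpha)_i$ be the mass that $\rho(\sum_j\alpha_j\delta_{a^j})$ gives to the label $i$. If $\alpha_i=0$, then $g(\alpha)_i=0$. So $g$ is a continuous self-map of a simplex that preserves every face. Such a map is onto, by Sperner's lemma. Hence some value of $\rho$ uses all $m$ labels.

For the second assertion, list each $a^i$ exactly $r-1$ times. Given $r$ disjoint groups and an index $i$, some group omits $a^i$ and so generates a subset of $R_i$. \qed
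\end{proof}

\begin{corollary}\label{cor:helly}
Let $f$ be cyclic. If a family of $f$-invariant subsets of $D^n$ has empty intersection, so has a subfamily with at most $3N+1$ members.
\end{corollary}

We recall some standard facts. A language $\Gamma$ retracts onto a \emph{core} $D'\subseteq D$, on which every endomorphism is an automorphism. Let $\kappa(\bar v)$, with variables $v_a$ for $a\in D'$, be the conjunction of the atoms $R(v_{a_1},\dots,v_{a_k})$ over all $R\in\Gamma$ and all tuples $(a_1,\dots,a_k)$ of $R$ inside $D'$. A solution of a pp-formula that contains $\kappa$ can be \emph{normalized}: applying the retraction and then an automorphism moves it into $D'$ with $v_a=a$.

Suppose that $\Gamma$ has no cyclic polymorphism. Then the algebra of idempotent polymorphisms of the core has a subalgebra with a two-element quotient $\{B_0,B_1\}$ on which all operations are projections \cite{bj,cyc}. So for each nonempty $Q\subseteq\{0,1\}^l$ there is a pp-formula $\varphi_Q(\bar v,\bar x)$, containing $\kappa$, whose normalized solutions are the tuples
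\begin{equation}\label{eq:bool}
\bar x\in\bigcup_{q\in Q}B_{q_1}\times\dots\times B_{q_l}.
\end{equation}

\begin{theorem}\label{thm:tri}
Let $\Gamma$ be a constraint language, let $n>d$ and $r\geq2$, and let $w(n)$ be the least width of a selection for $\Gamma$ on $D^n$.
\begin{enumerate}
\item If $\Gamma$ has a constant polymorphism, then $w(n)=1$ and $T(n,r)=r$.
\item If $\Gamma$ has a cyclic polymorphism but no constant one, then
\[
\begin{array}{c}
n-d+2\leq w(n)\leq3N+1,\\[2pt]
(r-1)(n-d+2)<T(n,r)\leq(r-1)(12N+4)+1 .
\end{array}
\]
\item If $\Gamma$ has no cyclic polymorphism, then $w(n)\geq2^{n-d}$ and $T(n,r)>(r-1)2^{n-d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case 1, one constant tuple lies in every nonempty invariant relation. The upper bounds in case 2 are Theorems~\ref{thm:main} and~\ref{thm:tv}.

For the lower bounds put $l=n-|D'|$, and use the variables $\bar v,x_1,\dots,x_l$. In case 2 there are distinct $a,b\in D'$, and the $l+2$ formulas
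\[
\kappa(\bar v),\quad v_a=x_1,\quad x_1=x_2,\quad\dots,\quad x_l=v_b
\]
define critical relations. In case 3, so do the $2^l$ formulas $\varphi_Q$ in which $Q$ omits exactly one tuple of $\{0,1\}^l$. Apply Lemma~\ref{lem:crit}. \qed
\end{proof}

\section{Expressive Power of Second-Order Extended Logic}

\begin{definition}
For a constraint language $\Gamma$, the logic SO-E$\Gamma$ consists of the sentences
\[
\forall\bar P_1\exists\bar F_1\cdots\forall\bar P_k\exists\bar F_k\,\forall\bar x\bigwedge_j(\beta_j\rightarrow H_j),
\]
where
\begin{enumerate}
\item[1)] the $\bar P_i$ are relation variables, and the $\bar F_i$ range over $D$-valued functions on the universe, of fixed arities which may be $0$;
\item[2)] each \emph{guard} $\beta_j$ is a first-order formula over the input vocabulary and the $\bar P_i$;
\item[3)] each $H_j$ is $\bot$ or an atom $R(F(\bar x'),\dots,F'(\bar x''))$, where $R$ is in $\Gamma$ or is equality on $D$.
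\end{enumerate}
\end{definition}

If $D=\{0,1\}$, the relations of $\Gamma$ are Horn clauses and the guards are conjunctions of literals, we obtain sentences of the logic SO-EHORN of \cite{fz}. With first-order guards, the revised atoms of SO-EHORN$^r$ are not needed.

\begin{theorem}\label{thm:logic}
On all finite structures, SO-E$\Gamma$ captures co-NP if $\Gamma$ has a cyclic polymorphism. Otherwise it is equivalent to second-order logic and captures the polynomial hierarchy.
\end{theorem}
\begin{proof}
Let $\Gamma$ have a cyclic polymorphism. A $\Pi^1_1$ sentence $\forall\bar P\psi$ is equivalent to $\forall\bar P(\neg\psi\rightarrow\bot)$. So every co-NP property is expressible, by Fagin's theorem.

For the converse, fix a sentence and a structure $\mathcal A$. Let $\nu\geq1$ bound the number of expressions $F(\bar a)$, so that $\nu$ is polynomial in $|A|$. A \emph{history} of length $i$ is a sequence $w$ of values for $\bar P_1,\dots,\bar P_i$. For each such $w$ and each $F$ in $\bar F_i$, introduce unknowns $F(\bar a)[w]$. A history of length $k$ determines the guards, and so yields polynomially many constraints on the unknowns of its prefixes. For a set $W$ of histories, let $I(W)$ be the set of constraints of all histories of length $k$ that extend a member of $W$. The sentence is true exactly when all constraints of all histories can be satisfied together.

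Suppose that it is false. We find sets $W_i$ of at most $(3d\nu)^{i-1}$ histories of length $i$ such that $I(W_i)$ is unsatisfiable. Histories with different first moves share no unknowns, so one history suffices for $W_1$.

Given $W_i$ with $i<k$, let $V$ be the set of unknowns of the members of $W_i$ and their prefixes. Then $|V|\leq\nu|W_i|$. For each one-step extension $w$ of a member of $W_i$, let $R_w\subseteq D^V$ consist of the assignments that extend to a solution of $I(\{w\})$. These relations are invariant. Different $w$ share only unknowns in $V$, so $\bigcap_wR_w=\emptyset$. By Corollary~\ref{cor:helly}, at most $3(d-1)|V|+1\leq3d\nu|W_i|$ of them already have empty intersection. They give $W_{i+1}$.

Thus a false sentence has a certificate $W_k$ of polynomial size. The unsatisfiability of $I(W_k)$ is checked in polynomial time by \cite{bul,zhuk}.

\medskip
Now let $\Gamma$ have no cyclic polymorphism. Clearly SO-E$\Gamma$ is contained in second-order logic. Take a second-order sentence $\forall\bar P_1\exists\bar Q_1\cdots\forall\bar P_k\exists\bar Q_k\psi$, with first-order $\psi$ written using $\neg$, $\vee$ and $\exists$. Add a binary variable $<$ to $\bar P_1$. Add to $\bar Q_k$ a relation for each subformula of $\psi$. For each subformula $\exists y\,\eta$, also add a relation saying that $\eta$ holds for some $y'\leq y$.

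We require that these relations have their intended values and that $\psi$ holds. This is expressed by universally quantified implications from guards to clauses with three existential literals, repetitions allowed. Every guard includes the statement that $<$ is a linear order.

Replace each existential relation by a $D$-valued function, and each clause by the corresponding formula $\varphi_Q$ of \eqref{eq:bool}. The quantified variables of $\varphi_Q$ become new functions of $\bar x$ in the last block. The variables $\bar v$ become nullary functions in the first existential block, and $\kappa(\bar v)$ is imposed with a true guard.

A winning strategy for the original sentence gives one for the new sentence: put $v_a=a$, and code truth values by fixed elements of $B_0$ and $B_1$. Conversely, a winning strategy for the new sentence can be normalized, because $\bar v$ is chosen in the first existential move. Reading membership in $B_1$ as truth then gives a winning strategy for the original sentence. Finally, second-order logic captures the polynomial hierarchy \cite{sto}. \qed
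\end{proof}

\section{Conclusion}

For every cyclic operation on a finite set, generated tuples can be selected continuously with width at most $3n(d-1)+1$. This gives Tverberg, coloured Tverberg and colourful Helly theorems with bounds linear in $n$ and $d$, independent of the operation. Without a cyclic polymorphism, the width and the Tverberg number are exponential in $n$. The same condition decides whether SO-E$\Gamma$ captures co-NP or the polynomial hierarchy.

The selection theorem is an existence result. We do not know whether, for a fixed cyclic operation, the groups of Theorem~\ref{thm:tv} and a common tuple can be found in polynomial time.

\end{document}
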